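# Stability of SGD at Singular Minima of Overparameterized Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when constant-stepsize SGD is stable at a class of interpolating minima where the loss does not grow quadratically. At regular minima, the Lyapunov exponent of the linearized updates is known to decide stability. We show that a single superfluous parameter can invalidate this criterion. When the superfluous part of the model has degree $k$, the exact criterion is the sign of the moment exponent of order $2-2/k$. For rank-overparameterized matrix sensing, and for a network with a dead tanh neuron, this is the first moment. We also treat minima that have no invariant submodel, where the optimal sufficient order rises to $2-2/(2k-1)$.

## 1 Introduction

A model that interpolates its training data often has many global minima. SGD with a fixed stepsize can settle at only some of them, so dynamical stability is a leading explanation for how the stepsize and batch size affect the learned solution (Wu et al., 2018).

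Most analyses linearize SGD at a minimum and study the resulting product $\Pi_t$ of random matrices. This leaves a choice of criterion. One line of work controls the second moment $\mathbb E\|\Pi_t\|^2$, or higher moments (Wu et al., 2018; Ma and Ying, 2021; Mulayoff and Michaeli, 2024). Another uses the Lyapunov exponent $\lambda=\lim_t t^{-1}\mathbb E\log\|\Pi_t\|$ (Ziyin et al., 2023). The two can give very different ranges of stepsizes. Which linear criterion, if any, describes the nonlinear algorithm?

Chemnitz and Engel (2025) answered this question when the per-sample model gradients are linearly independent. Under mild regularity conditions, the sign of $\lambda$ decides whether a minimum lies in the support of the limit of SGD. Mulayoff and Stich (2026) study nonlinear stability in expectation, assuming that every per-sample Hessian is positive definite. In both settings, the loss grows quadratically away from its minimizers.

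Quadratic growth typically fails when the data determine the target function and the model is larger than that function requires. Standard examples are matrix sensing with an overestimated rank (Zhuo et al., 2024; Davis et al., 2024) and a student network with more neurons than its teacher. We call such minima *singular*. We show that neither of the two usual criteria describes them, and we identify one that does.

| Minimum | Criterion | Reference |
|---|---|---|
| Regular | Lyapunov exponent (exact) | Chemnitz and Engel (2025) |
| Degree $k$, with an invariant submodel | Moment of order $2-\frac2k$ (exact) | Theorem 4 |
| Degree $k$, general | Moment of order $2-\frac2{2k-1}$ (sufficient, optimal over the class) | Theorems 8 and 9 |

**Summary of contributions.**

1. We prove matching stability and instability theorems at singular minima of degree $k$ with an invariant submodel. They hold for every batch size below the full batch.
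2. We apply them to diagonal networks, matrix sensing, and networks with a dead neuron. For the first two models, the criterion decides whether randomly initialized SGD can converge to any global minimum.
3. Without an invariant submodel, we find the smallest moment order that guarantees stability. It is $4/3$ at quartic minima and increases to $2$ with the degree.

## 2 Stability at Singular Minima as a Moment Condition

**Notation.** We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for operator norms. The relation $f\lesssim g$ means $f\le Cg$ on a sufficiently small neighborhood of the minimum under study. The constant may depend on the model, the algorithm, and fixed exponents. We write $f\asymp g$ when $f\lesssim g\lesssim f$.

### 2.1 Setting: SGD near an Interpolating Minimum

**Learning setup.** Let $r=(r_1,\dots,r_n):\mathbb R^D\to\mathbb R^n$ be the $C^\infty$ vector of training residuals. The loss is $L=|r|^2/(2n)$, and $Z=r^{-1}(0)$ is the set of interpolating minima. Fix a stepsize $\eta>0$ and a batch size $1\le B<n$. SGD iterates
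$$
w_{t+1}=G_{\mathcal B_t}(w_t),\qquad G_{\mathcal B}(w)=w-\eta\nabla f_{\mathcal B}(w),\qquad f_{\mathcal B}=\frac1{2B}\sum_{i\in\mathcal B}r_i^2,
$$
where the $\mathcal B_t$ are independent uniform $B$-subsets of $\{1,\dots,n\}$.

**Definition 1 (Stability).** A point $w^\star\in Z$ is *stable* if, for every neighborhood $\mathcal U$ of $w^\star$,
$$
\lim_{w_0\to w^\star}\mathbb P\big(w_t\in\mathcal U\text{ for all }t,\text{ and }w_t\text{ converges to a point of }Z\big)=1 .
$$
It is *unstable* if SGD leaves some fixed neighborhood with probability at least $1/2$ from starting points arbitrarily close to $w^\star$.

**Linearization.** Let $J=Dr(w^\star)\ne0$, with rows $g_i=\nabla r_i(w^\star)$. The sharp directions form $Y=\operatorname{span}\{g_i\}$, and the flat directions form $X=Y^\perp=\ker J$. On $Y$, define
$$
A_{\mathcal B}=I-\frac\eta B\sum_{i\in\mathcal B}g_ig_i^\top,\qquad \Pi_t=A_{\mathcal B_{t-1}}\cdots A_{\mathcal B_0},\qquad
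\Lambda(p)=\inf_{t\ge1}\frac1t\log\mathbb E\|\Pi_t\|^p .
$$
By submultiplicativity, the infimum is also the limit. Jensen's inequality gives $\lambda\le\Lambda(p)/p\le\Lambda(2)/2$ for $0<p\le2$. Thus the condition $\Lambda(p)<0$ lies between the Lyapunov and mean-square criteria.

Our instability results use the following condition, which is part of the regularity assumption of Chemnitz and Engel (2025).

**Assumption 1 (Connectivity).** The graph on $\{1,\dots,n\}$ that joins $i$ and $j$ when $\langle g_i,g_j\rangle\ne0$ is connected.

**Singular minima.** We call $w^\star$ *singular* if $|r|\gtrsim\operatorname{dist}(\cdot,Z)$ holds on no neighborhood of $w^\star$. The next definition measures the degeneracy.

**Definition 2 (Degree).** A singular minimum $w^\star$ has *degree* $k\in\{2,3,\dots\}$ if there is a smooth manifold $\Sigma$, possibly a single point, with $w^\star\in\Sigma\subseteq Z$ and the following properties. Here $d(w)=\operatorname{dist}(w,\Sigma)$.

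- **(D1)** $|r|\lesssim d^k$ on some smooth manifold $\mathcal M\supseteq\Sigma$ whose tangent space at $w^\star$ is $X$.
- **(D2)** $|\nabla L|^2\gtrsim d^{\,2k-2}L$.

Condition (D1) says that the flat directions affect the residuals at order at least $k$. Condition (D2) is a Polyak–Łojasiewicz inequality whose constant vanishes at the corresponding rate.

Superfluous units that are exactly zero usually stay zero during training (see Chen et al., 2023). We express this without reference to an architecture.

**Definition 3 (Core).** A *core* at $w^\star$ is a smooth manifold $W\supseteq\Sigma$ such that, near $w^\star$, every $G_{\mathcal B}$ maps $W$ into $W$, and
$$
T_zW=T_z\Sigma\oplus\operatorname{span}\{\nabla r_i(z)\}\qquad\text{for all }z\in\Sigma .
$$

In our examples, the core is the submodel without its superfluous part.

### 2.2 Main Result: The Moment of Order $2-2/k$ Decides Stability

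**Theorem 4 (Exact Stability Criterion).** *Let $w^\star$ have degree $k$ and a core $W$, and let $q=2-2/k$.*

*(a) If $\Lambda(q)<0$, then $w^\star$ is stable.*

*(b) If $\Lambda(q)>0$ and Assumption 1 holds, then $w^\star$ is unstable.*

*(c) Under the hypotheses of (b), suppose also that $|r|\gtrsim d^k$. Then $w^\star$ has a neighborhood that SGD leaves almost surely from every starting point outside $W$.*

Appendix A contains the proof. We first place the result among earlier ones and then explain where the exponent comes from.

**Comparison to prior work.** Part (a) gives convergence at stepsizes where the linearized second moment may grow exponentially. Parts (b) and (c) give escape at stepsizes where the linearized dynamics may contract almost surely.

Several ingredients of the proof are known. Random affine recursions have power-law tails (Kesten, 1973), a fact applied to stationary distributions of SGD by Gürbüzbalaban et al. (2021) and Hodgkinson and Mahoney (2021). Lyapunov functions built from moment exponents appear in Baxendale and Stroock (1988), and Chemnitz and Engel (2025) use them for SGD. We separate flat from sharp directions with the Morse ravine of Davis et al. (2024). What is new is the coupling between heavy-tailed motion across the ravine and slow motion along it.

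**Proof sketch.** Consider an isolated minimum. Along the ravine, the distance $s$ to the minimum obeys roughly $\dot s=-s^{2k-1}$. The residual therefore has size $s^k\approx t^{-1/q}$. Individual batches inject noise of this size into the sharp directions. If $\Lambda(\alpha)=0$ for some $\alpha>0$, then later batches amplify the noise to constant size with probability about $t^{-\alpha/q}$. These probabilities are summable exactly when $\alpha>q$.

The proof replaces this heuristic with two drift inequalities.

1. **Stability.** We add a potential on the ravine to the $p$-th power of an adapted norm on $Y$. For $p$ slightly larger than $q$, descent along the ravine outweighs the injected noise, and the sum is a supermartingale.
2. **Instability.** If $\Lambda(q)>0$, trajectories that remain nearby satisfy $\sum_t|r(w_t)|^q<\infty$ almost surely. The same sum bounds the total relative change of the superfluous parameters. They therefore cannot shrink enough to remove the residual.

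## 3 Stable Stepsizes of Overparameterized Models

### 3.1 Three Models and Their Degrees

**Diagonal networks.** Let $r_i(w)=\langle \xi_i,\,w^{\odot k}-(w^\star)^{\odot k}\rangle$, where the depth is $k\ge2$ (cf. Woodworth et al., 2020). Suppose that $w^\star\ne0$ has at least one zero coordinate. Assume $|r(w)|\ge c\,|w^{\odot k}-(w^\star)^{\odot k}|$ for some $c>0$ and all $w$. This holds, for example, when the inputs $\xi_i$ span $\mathbb R^D$.

**Matrix sensing.** Let $r_i(U)=\langle M_i,UU^\top-\Theta\rangle$, with $M_i$ symmetric and $U\in\mathbb R^{m\times l}$. The target satisfies $\Theta\succeq0$ and $1\le\operatorname{rank}\Theta<l\le m$. Assume $|r(U)|\ge c\,|UU^\top-\Theta|$ for all $U$, as holds under a restricted isometry property. Let $w^\star$ be any $U$ with $UU^\top=\Theta$. The choice $M_i=\xi_i\xi_i^\top$ gives a network with quadratic activations.

**A dead neuron.** Let $r_i(\theta,\alpha,\beta)=h_i(\theta)+\alpha\tanh\langle\beta,\xi_i\rangle$, where $h$ is the residual vector of a smooth network with $h(\theta^\star)=0$. Let $w^\star=(\theta^\star,0,0)$. Assume that the matrix with rows $(\nabla h_i(\theta^\star),\xi_i)$ has full column rank.

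**Proposition 5.** *In each model, $w^\star$ is a singular minimum with a core. Its degree is $k$ for diagonal networks and $2$ for the other two models. The first two models also satisfy $|r|\gtrsim d^k$.*

The first moment therefore decides stability for matrix sensing and for the dead neuron. For diagonal networks, the deciding order increases to $2$ with the depth.

### 3.2 Convergence from a Random Initialization

For the two polynomial models, the local criterion has a global consequence.

**Corollary 6.** *Consider a diagonal network, or matrix sensing with $k=2$, under Assumption 1. Draw $w_0$ from an everywhere positive density, independently of the batches. The probability that SGD converges to a global minimum is positive if $\Lambda(2-2/k)<0$, and zero if $\Lambda(2-2/k)>0$.*

Both statements are proved in Appendix B.

**Remark 7 (The criteria differ).** Take $B=1$, $r_1=(w_1^2-1)/2$, and $r_2=w_1^2+w_2^2-1$, where subscripts on $w$ denote coordinates. At $(1,0)$, the linearized updates multiply by $1-\eta$ or $1-4\eta$. The three criteria become
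$$
\Lambda(2)<0\iff\eta<\tfrac{10}{17},\qquad \Lambda(1)<0\iff\eta<\tfrac23,\qquad \lambda<0\iff\eta<\tfrac54 .
$$
By Corollary 6, SGD can converge to a global minimum for $\eta<2/3$, and almost surely does not for $\eta>2/3$.

Now delete $w_2$. The minimum becomes stable for all $\eta<5/4$, because $|w_1-1|^p$ contracts locally in expectation for small $p>0$. Thus one superfluous parameter lowers the threshold from $5/4$ to $2/3$, although it changes no nonzero eigenvalue of any per-sample Hessian.

## 4 Extension: Singular Minima without a Core

An excursion of size $u$ in the sharp directions can move the flat coordinates by order $u^2$. This is the third-order effect behind self-stabilization (Damian et al., 2023). A core limits the resulting change in $s$ to order $su^2$. Without a core, an excursion of size $\sqrt s$ can already undo the progress along the ravine. The relevant order then becomes
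$$
p_k=\frac{2k-2}{k-1/2}=2-\frac{2}{2k-1}.
$$

### 4.1 Lower Bound: A Higher Moment Is Needed

**Theorem 8.** *Let $k\ge2$, $1<M<2$, $\eta=B=1$, and*
$$
r_1(x,y)=y-x^k,\qquad r_2(x,y)=\sqrt{1+M}\,(1-x)\,y .
$$
*The origin has degree $k$, and $\Lambda(p)=\log(M^p/2)$. If $\Lambda(p_k)>0$, then the origin has a neighborhood that SGD leaves almost surely from every starting point with $x>0$.*

For any $0<p<p_k$, we can choose $M\in(1,2)$ with $M^p<2<M^{p_k}$. Hence no order below $p_k$ guarantees stability at all minima of degree $k$. Since $p_k\to2$, no fixed order below two works for all polynomial models.

### 4.2 Upper Bound: The Order $p_k$ Suffices

**Theorem 9.** *Every minimum of degree $k$ with $\Lambda(p_k)<0$ is stable.*

The proofs of both theorems appear in Appendix C.

## 5 Discussion

**The Hessians do not determine stability.** The per-sample Hessians determine the function $\Lambda$. Higher derivatives of the model determine where it must be evaluated. The Lyapunov and mean-square criteria are the two ends of this scale: the first applies at regular minima, and the second is approached as the degree grows.

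**A second cost of overparameterization.** Superfluous parameters are known to slow gradient descent to a sublinear rate. For SGD, this slowdown can also reduce the largest stable stepsize, because the slowly decaying residual keeps feeding the sharp directions.

**Remaining cases.** We do not decide the boundary case $\Lambda(2-2/k)=0$. Without a core, $p_k$ is optimal over the class, but we do not identify the threshold of each individual minimum. Condition (D2) also excludes singularities with several independent scales, such as those formed by multiple dead tanh neurons.

## Appendix A: Proofs for Section 2.2

We translate so that $w^\star=0$ and write $u=u(w)=|r(w)|$. A superscript $+$ marks the value after one update. In one-step statements, $\mathbb E$ averages over the batch.

### A.1 Coordinates

**Lemma A.1.** *Let $0$ have degree $k$. There are a smooth local chart $w\mapsto(x,e)\in X\times Y$, fixing $0$ and with identity differential there, and an orthogonal splitting $x=(x',x'')$, with the properties below. Let $z=z(x)$ be the point with coordinates $(x,0)$, and set*
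$$
\rho=r\circ z,\qquad \ell=L\circ z,\qquad \varepsilon=|\rho|,\qquad s=|x''|,\qquad \Gamma=Dz^\top Dz .
$$

*(a) $\Sigma=\{x''=0,\ e=0\}$. If a core is given, then $W=\{x''=0\}$.*

*(b) $Dx(z)=\Gamma^{-1}Dz^\top$.*

*(c) $\|D^j\rho\|\lesssim s^{k-j}$ for $j=0,1,2$, and $\|\partial_{x'}\rho\|\lesssim s^k$. Wherever $\varepsilon>0$, we have $|\nabla\varepsilon|\asymp s^{k-1}$.*

*(d) $\|Dz^\top\nabla^2L(z)\|\lesssim s^k$.*

*(e) $u\asymp\varepsilon+|e|$.*

*(f) For some $c_0>0$, there are points $x$ arbitrarily close to $0$ with $\varepsilon\ge c_0s^k>0$.*

**Proof.** *The ravine.* The Hessian $\nabla^2L(0)=J^\top J/n$ vanishes on $X$ and is positive definite on $Y$. By the implicit function theorem, $y\mapsto L(x+y)$ has a unique minimizer $\varphi(x)$ in a small ball of $Y$. The map $\varphi$ is smooth, with $\varphi(0)=0$ and $D\varphi(0)=0$.

Put $z(x)=x+\varphi(x)$, and let $\mathcal R$ be its image. Then $Z\subseteq\mathcal R$ locally, so $\Sigma=z(S)$ for a submanifold $S\subseteq X$. Optimality and strong convexity in $y$ give
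$$
\nabla L(z(x))=\nabla\ell(x),\qquad u\gtrsim\operatorname{dist}(w,\mathcal R). \tag{1}
$$

The manifold $\mathcal M$ is also a graph over $X$, and it contains $\Sigma$. Minimality of $\varphi(x)$ and (D1) therefore give $|\rho(x)|\lesssim\operatorname{dist}(x,S)^k$. Hence $\rho$ vanishes to order $k$ on $S$, and $\ell$ vanishes to order $2k$. Differentiating the identity in (1), and separately applying (D2), we obtain
$$
\|\nabla^2L(z)Dz\|\lesssim\operatorname{dist}(x,S)^{2k-2},\qquad |\nabla\ell|\gtrsim\operatorname{dist}(x,S)^{k-1}\varepsilon . \tag{2}
$$
These bounds survive any smooth change of the coordinate $x$.

*The chart.* Start from $w=z(x)+e-D\varphi(x)^\top e$. The vector $e-D\varphi(x)^\top e$ is normal to $\mathcal R$ at $z(x)$. Next, straighten $S$ to the subspace $\{x''=0\}$ by a diffeomorphism of $X$ with identity differential at $0$. The map $Dx(z)$ is a left inverse of $Dz$ that vanishes on the normal space, which proves (b).

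Suppose a core is given. Its tangent space at $0$ shows that it is a graph $x''=\psi(x',e)$, and $\psi(x',0)=0$ because $\Sigma\subseteq W$. At $z\in\Sigma$ we have $D\rho=0$, so the vectors $\nabla r_i(z)$ are normal to $\mathcal R$. They span the normal space, since their rank is at least $\dim Y$. Definition 3 now gives $\partial_e\psi(x',0)=0$.

Replace $x''$ by $x''-\psi(x',e)$. This changes neither the chart nor its differential on $\{e=0\}$, and it establishes (a).

*The estimates.* By Taylor's theorem, $\rho$ is a sum of degree-$k$ monomials in $x''$ with smooth coefficients. This gives the upper bounds in (c). The lower bound follows from (2) and $\nabla\ell=\varepsilon\nabla\varepsilon/n$. Part (d) follows from (2), since $2k-2\ge k$. For (e), note that $|u-\varepsilon|\lesssim|e|$, while $|e|\lesssim u$ by (1).

Finally, if $\varepsilon$ vanished near $0$, then (e) would give $u\gtrsim\operatorname{dist}(w,Z)$, contrary to singularity. So there are points arbitrarily close to $0$ with $\varepsilon>0$, and hence $s>0$. From such a point, follow the unit-speed gradient ascent of $\varepsilon$ for a length $s/2$. By (c), the endpoint satisfies (f). ∎

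**Lemma A.2 (One step).** *We have $e^+=A_{\mathcal B}e+O(\varepsilon+|w||e|)$. Moreover, $x^+=x+P+R$, where*
$$
|P|\lesssim s^{k-1}u,\qquad \mathbb EP=-\eta\,\Gamma^{-1}\nabla\ell+O(s^ku),\qquad |R|\lesssim u^2 .
$$
*If there is a core, the $x''$-component of $R$ satisfies $|R''|\lesssim su^2$.*

**Proof.** At $e=0$, the step has length $O(\varepsilon)$, so $e^+=O(\varepsilon)$. At the origin, $\partial_ee^+=A_{\mathcal B}$. The first claim follows by smoothness.

Write $f=f_{\mathcal B}$. Taylor's formula with integral remainder gives
$$
x^+-x=-\eta\,Dx(w)\nabla f(w)+Q(w)[\nabla f(w),\nabla f(w)],
$$
where $Q$ is a smooth family of bilinear maps. Let $P$ be the first-order Taylor polynomial of this expression in $e$ at fixed $x$, and let $R$ be the remainder. Then $|R|\lesssim|e|^2\lesssim u^2$.

Set $\nu=\partial_ew(x,0)e$. Since $|\nabla f(z)|\lesssim\varepsilon$, Lemma A.1(b) gives
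$$
P=-\eta\,\Gamma^{-1}Dz^\top\big(\nabla f(z)+\nabla^2f(z)\nu\big)+O(\varepsilon u).
$$
Now $Dz^\top\nabla r_i(z)=\nabla\rho_i=O(s^{k-1})$, and $\nabla^2f(z)=B^{-1}\sum_{i\in\mathcal B}\nabla r_i\nabla r_i^\top+O(\varepsilon)$. Together with $\varepsilon\lesssim s^k$, this bounds $|P|$. Averaging replaces $f$ by $L$, and Lemma A.1(d) then gives the formula for $\mathbb EP$.

With a core, the $x''$-component of $x^+-x$ vanishes identically on $\{x''=0\}$. Its second derivative in $e$ is therefore $O(s)$, so $|R''|\lesssim s|e|^2$. ∎

### A.2 Stability

Fix exponents $p$, $b$, and $a$ satisfying
$$
1<p\le2,\qquad 2k-2<b\le2k-1,\qquad a=kp-b\in(0,1]. \tag{3}
$$
For a constant $\kappa>0$, define the potential
$$
\Phi(x)=\varepsilon^p\,\big(\varepsilon^2+\kappa^2s^{2k}\big)^{-b/(2k)}\quad\text{if }s>0,\qquad \Phi(x)=0\quad\text{if }s=0 .
$$
For fixed $\kappa$, we have $\Phi\asymp\varepsilon^ps^{-b}\lesssim s^a$.

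**Lemma A.3 (Descent along the ravine).** *Suppose that there is a core or that $a=p/2$. For a sufficiently small $\kappa$, there are $c,C>0$ such that, near $0$,*
$$
\mathbb E\,\Phi(x^+)\le\Phi(x)-c\,s^{2k-2}\Phi(x)+Cu^p .
$$

**Proof.** *The drift.* Where $\varepsilon>0$, put $\chi=\varepsilon^2/(\varepsilon^2+\kappa^2s^{2k})$. Then
$$
\nabla\Phi=\Phi\cdot\Big[\Big(p-\frac{b\chi}k\Big)\frac{\nabla\varepsilon}\varepsilon-b(1-\chi)\frac{\nabla s}s\Big]. \tag{4}
$$
We have $p-b\chi/k\ge a/k$ and $(1-\chi)\varepsilon\le\kappa s^k/2$. Using $\nabla\ell=\varepsilon\nabla\varepsilon/n$ and Lemma A.1(c), we get
$$
\langle\nabla\Phi,\Gamma^{-1}\nabla\ell\rangle\ge(c_1-C_1\kappa)\,s^{2k-2}\Phi, \tag{5}
$$
where $c_1,C_1>0$ do not depend on $\kappa$. Fix $\kappa\le c_1/(2C_1)$. Where $\varepsilon=0<s$, both $\Phi$ and $\nabla\Phi$ vanish because $p>1$, so (5) still holds.

*Regularity.* For $s>0$, (4) and Lemma A.1(c) give
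$$
|\nabla\Phi|\lesssim\varepsilon^{p-1}s^{k-1-b}\lesssim s^{a-1},\qquad |\partial_{x'}\Phi|\lesssim s^a . \tag{6}
$$
It follows that, for all small $x$ and $h$,
$$
|\Phi(x+h)-\Phi(x)|\lesssim|h|^a . \tag{7}
$$
Indeed, (6) applies when $|h|\le s/2$, and otherwise both values are $O(|h|^a)$.

Write $\Phi=|\rho|^p\Psi$. On the ball $|v|\le1/2$, the functions $v\mapsto s^{-k}\rho(x+sv)$ and $v\mapsto s^b\Psi(x+sv)$ have $C^2$ norms bounded uniformly in $x$. The function $|\cdot|^p$ has a $(p-1)$-Hölder gradient. Hence so does $v\mapsto s^{-a}\Phi(x+sv)$, with a uniform constant. Therefore
$$
\Phi(x+h)\le\Phi(x)+\langle\nabla\Phi(x),h\rangle+Cs^a(|h|/s)^p\qquad\text{for }|h|\le s/2 . \tag{8}
$$

*The increment $P$.* If $s=0$, then $P=0$. Otherwise $|P|/s\lesssim u$, so (8) applies with error $O(u^p)$. The error term in $\mathbb EP$ contributes at most a constant times
$$
|\nabla\Phi|\,s^ku\lesssim\varepsilon^{p-1}s^{2k-1-b}u\lesssim u^p .
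$$
With (5), this yields $\mathbb E\,\Phi(x+P)\le\Phi-cs^{2k-2}\Phi+Cu^p$.

*The increment $R$.* If $a=p/2$, then (7) shows that adding $R$ changes $\Phi$ by $O(u^p)$. If there is a core and $s>0$, then $|x''|\asymp s$ along the segment from $x+P$ to $x+P+R$. By (6), the change is $O(s^a|R'|+s^{a-1}|R''|)=O(u^2)$. If there is a core and $s=0$, then $\Phi(x^+)=0$. ∎

**Proposition A.4.** *Assume (3) and $\Lambda(p)<0$. If there is a core, or if $a=p/2$, then $0$ is stable.*

**Proof.** Since $\Lambda(p)<0$, the formula $|e|_*^p=\sum_{t\ge0}\mathbb E|\Pi_te|^p$ defines a norm on $Y$. It satisfies $\mathbb E|A_{\mathcal B}e|_*^p=|e|_*^p-|e|^p$. By Lemma A.2 and Minkowski's inequality, there is $\gamma\in(0,1)$ such that, near $0$,
$$
(\mathbb E|e^+|_*^p)^{1/p}\le\gamma|e|_*+C\varepsilon .
$$
Convexity of $t\mapsto t^p$ then gives $\mathbb E|e^+|_*^p\le\gamma|e|_*^p+C'\varepsilon^p$.

Let $V=\Phi(x)+K|e|_*^p$. Lemma A.3 and $u\asymp\varepsilon+|e|$ show that, for a sufficiently large $K$,
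$$
\mathbb EV^+-V\le-c\,s^{2k-2}\Phi-|e|^p+C_K\varepsilon^p .
$$
We have $\varepsilon^p\lesssim s^{b-(2k-2)}\cdot s^{2k-2}\Phi$, and $b>2k-2$. After shrinking the neighborhood, the last term is therefore absorbed:
$$
\mathbb EV^+\le V-c'\Delta,\qquad \Delta=s^{2k-2}\Phi+|e|^p . \tag{9}
$$

Note that $\Delta\gtrsim u^p$ and $\Delta\gtrsim s^{2k-2}V$. If $V=0$, then $u=0$ and the iterate is fixed. If $V>0$, concavity of $t\mapsto t^{1/p}$ and (9) give
$$
V^{1/p}-\mathbb E(V^+)^{1/p}\gtrsim(\Delta/V)^{1-1/p}\Delta^{1/p}\gtrsim s^{(2k-2)(1-1/p)}u\ge s^{k-1}u, \tag{10}
$$
where the last step uses $p\le2$.

Fix a small $\delta>0$, and let $\tau$ be the exit time from $\{|x|<\delta,\ |e|<\delta\}$. Lemma A.2 gives $|x^+-x|\lesssim s^{k-1}u+u^p$. Summing (9) and (10) up to $\tau$, we obtain
$$
\mathbb E\sum_{t<\tau}u_t^p\lesssim V_0,\qquad \mathbb E\sum_{t<\tau}|x_{t+1}-x_t|\lesssim V_0^{1/p}+V_0 .
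$$
Also, $V_{t\wedge\tau}$ is a nonnegative supermartingale, so $\mathbb P(\sup_t|e_{t\wedge\tau}|\ge\delta)\lesssim V_0/\delta^p$.

Since $V_0\to0$ as $w_0\to0$, these bounds imply $\mathbb P(\tau<\infty)\to0$. Almost surely on $\{\tau=\infty\}$, the sequence $x_t$ converges and $u_t\to0$. Then $e_t\to0$, and $w_t$ converges to a point of $Z$. ∎

**Proof of Theorem 4(a).** The function $\Lambda$ is an infimum of continuous functions, so it is negative on a neighborhood of $q$. Choose $p\in(q,\,2-1/k)$ with $\Lambda(p)<0$. Then $p>1$ and $2k-2<kp<2k-1$. Any $b\in(2k-2,kp)$ satisfies (3), and Proposition A.4 applies. ∎

### A.3 Instability

The next lemma holds at any interpolating minimum.

**Lemma A.5 (Summability).** *Suppose that Assumption 1 holds and that $\Lambda(p)>0$ for some $p\ge1$. Let $\tau$ be the exit time from $\{|w|<\delta\}$. There is a constant $C$ such that, for all small $\delta$ and all $|w_0|<\delta$,*
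$$
\mathbb E\sum_{t<\tau}u_t^p\le C\delta^p .
$$

**Proof.** *Every direction expands.* Let $N=\binom nB$, and define seminorms on $Y$ by $\sigma_t(v)=(\mathbb E|\Pi_tv|^p)^{1/p}$. Conditioning on the first batch, and then bounding the last factor of the product, gives
$$
\sigma_t(A_{\mathcal B}v)\le N^{1/p}\sigma_{t+1}(v)\le C\sigma_t(v).
$$
Consider the operators $H$ on $Y$ for which $\sigma_t(Hv)\le C_H\sigma_t(v)$ for all $t$ and $v$. They form an algebra containing $I$ and every $A_{\mathcal B}$.

Because $B<n$, the indicator vectors of the batches span $\mathbb R^n$. The algebra therefore contains every $g_ig_i^\top$. Multiplying these along paths in the graph of Assumption 1 shows that it contains every $g_ig_j^\top$, and hence all operators on $Y$.

Apply this to the operators $v_iv_j^\top$, where $(v_i)$ is an orthonormal basis of $Y$. For a constant $c>0$ independent of $t$, we get
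$$
\sigma_t(v)\ge c|v|\sum_i\sigma_t(v_i)\ge c|v|\,(\mathbb E\|\Pi_t\|^p)^{1/p}\ge c\,e^{t\Lambda(p)/p}|v| . \tag{11}
$$

*The nonlinear residual expands.* Given $w$, set $v_{\mathcal B}=\frac\eta B\sum_{i\in\mathcal B}r_i(w)g_i\in Y$. Each vector $r_i(w)g_i$ is a fixed linear combination of the $v_{\mathcal B}$, and $g_i\ne0$ by Assumption 1. So some batch $\mathcal B$ has $|v_{\mathcal B}|\gtrsim u$. For this batch, $G_{\mathcal B}(w)-w=-v_{\mathcal B}+O(|w|u)$.

Let $F$ be a composition of $m$ independent updates. The derivative of $r\circ F$ at $0$ acts on $Y$ as $J\Pi_m$. Hence
$$
r(F(G_{\mathcal B}(w)))-r(F(w))=-J\Pi_mv_{\mathcal B}+O_m(|w|u).
$$
Write $h=u^p$, and let $T$ be the Markov operator of SGD. Take $L^p$ norms over $F$, and use (11) together with the injectivity of $J$ on $Y$:
$$
N^{1/p}(T^{m+1}h)^{1/p}+(T^mh)^{1/p}\ge\big(c'e^{m\Lambda(p)/p}-C_m|w|\big)\,u .
$$
Here $c'>0$ does not depend on $m$. Choosing $m$ large, and then $|w|$ small, gives $T^{m+1}h+T^mh\ge3h$.

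*Summation.* The nonnegative function $E=\sum_{t=0}^{m-1}T^th+\sum_{t=0}^mT^th$ satisfies, near $0$,
$$
TE-E=T^mh+T^{m+1}h-2h\ge h,\qquad E(w)\lesssim|w|^p .
$$
Since $|w_{j\wedge\tau}|\lesssim\delta$, we obtain $\mathbb E\sum_{t<j\wedge\tau}h(w_t)\le\mathbb E\,E(w_{j\wedge\tau})\le C\delta^p$ for every $j$. Let $j\to\infty$. ∎

**Proof of Theorem 4(b) and (c).** Wherever $u\gtrsim s^k$, we have $s^{k-2}u+u^2\lesssim u^q$. At such points, Lemma A.2 gives
$$
|(x')^+-x'|\lesssim u^q,\qquad |(x'')^+-x''|\lesssim s\,u^q . \tag{12}
$$
Let $\tau$ be as in Lemma A.5, applied with $p=q$.

For (b), start at $(x_0,0)$, where $x_0$ is given by Lemma A.1(f). By Lemma A.1(c), there is $c_2\in(0,1/2)$, independent of $x_0$, such that $\varepsilon\ge c_0s_0^k/2$ on the box
$$
|x'-x_0'|\le c_2,\qquad |x''-x_0''|\le c_2s_0 .
$$
While $x$ lies in this box, $u\gtrsim s_0^k\asymp s^k$, so (12) applies.

Consequently, there is $c_3>0$, independent of $x_0$ and $\delta$, with the following property. If $\sum_{t<\tau}u_t^q\le c_3$, then by induction $x_t$ stays in the box for all $t<\tau$. On this event $u_t$ is bounded away from zero, so finiteness of the sum forces $\tau<\infty$. By Lemma A.5 and Markov's inequality, the event has probability at least $1-C\delta^q/c_3$. Fixing a small $\delta$ and letting $x_0\to0$ proves (b).

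For (c), we have $u\gtrsim d^k\gtrsim s^k$ everywhere near $0$. For small $\delta$, (12) shows that $s_t$ stays positive and that $|\log s_{t+1}-\log s_t|\lesssim u_t^q$ for $t<\tau$, provided $s_0>0$. Almost surely on $\{\tau=\infty\}$, Lemma A.5 then gives both $\inf_ts_t>0$ and $u_t\to0$. This contradicts $u\gtrsim s^k$, so $\tau<\infty$ almost surely. ∎

## Appendix B: Proofs for Section 3

To verify (D2), it suffices to find, for each $w$ near $w^\star$, a vector $v$ with
$$
Dr(w)v=r(w)+o(u),\qquad d^{k-1}|v|\lesssim u . \tag{13}
$$
Indeed, then $|\nabla L||v|\ge\langle r,Dr\,v\rangle/n\gtrsim u^2$, so $|\nabla L|\gtrsim d^{k-1}u$. In each model, the superfluous component of $v$ comes from Euler's identity for homogeneous functions.

**Proof of Proposition 5.**

*Diagonal networks.* Let $I$ be the support of $w^\star$. Locally,
$$
u\asymp|w_I-w_I^\star|+|w_{I^c}|^k .
$$
So $w^\star$ is isolated and singular, and $Y=\mathbb R^I$. Take $\Sigma=\{w^\star\}$ and $\mathcal M=\{w_I=w_I^\star\}$. Then (D1) holds and $u\gtrsim d^k$.

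Set $v_j=(w_j^k-(w_j^\star)^k)/(kw_j^{k-1})$ for $j\in I$, and $v_j=w_j/k$ otherwise. Then $Dr\,v=r$ and $|v|\lesssim d$, which gives (13). The subspace $W=\{w_{I^c}=0\}$ is invariant under every update, and it is a core.

*Matrix sensing.* After an orthogonal change of basis, $\Theta=\operatorname{diag}(\Theta_1,0)$ with $\Theta_1\succ0$. Split the rows of $U$ accordingly into $U_1$ and $U_2$, and put $E_1=U_1U_1^\top-\Theta_1$. Take $\Sigma=Z=\{E_1=0,\ U_2=0\}$.

Since $U_1$ has full row rank, the maps $U\mapsto(E_1,U_2)$ and $U\mapsto(E_1,U_2U_1^\top)$ are submersions near $Z$, with $E_1$ ranging over symmetric matrices. We have
$$
d\asymp|E_1|+|U_2|,\qquad u\asymp|E_1|+|U_2U_1^\top|+|U_2|^2\gtrsim d^2 .
$$
The manifold $\mathcal M=\{E_1=0,\ U_2U_1^\top=0\}$, used by Davis et al. (2024), therefore has tangent space $\ker J$. On it, $u\asymp d^2$. It contains points outside $Z$ arbitrarily close to $w^\star$, because $\operatorname{rank}\Theta<l\le m$. This proves (D1) and singularity.

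Define $v$ by its row blocks
$$
v_1=\tfrac12E_1(U_1U_1^\top)^{-1}U_1,\qquad v_2=\tfrac12U_2+\tfrac12U_2U_1^\top(U_1U_1^\top)^{-1}U_1 .
$$
Block multiplication gives $Uv^\top+vU^\top=UU^\top-\Theta+O(u^2)$. Also $|v|\lesssim d$, so (13) holds.

Let $W$ be the manifold of matrices with the same rank as $\Theta$. Each update multiplies $U$ on the left by $I-\frac{2\eta}B\sum_{i\in\mathcal B}r_iM_i$, which is invertible near $Z$. So $W$ is locally invariant.

At $U\in Z$, the kernel of $Dr$ is $\{v:Uv^\top+vU^\top=0\}$. The gradients therefore span its orthogonal complement $\{HU:H=H^\top\}$. Moreover, $T_UZ=\{U\Omega:\Omega=-\Omega^\top\}$. These two subspaces of $T_UW$ are orthogonal. With $j=\operatorname{rank}\Theta$, their dimensions add up to
$$
\Big(mj-\tfrac{j(j-1)}2\Big)+\Big(lj-\tfrac{j(j+1)}2\Big)=j(m+l-j)=\dim W .
$$
Hence $W$ is a core.

*A dead neuron.* Let $\Xi$ have rows $\xi_i$. Then
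$$
r=Dh(\theta^\star)(\theta-\theta^\star)+\alpha\,\Xi\beta+O\big(|\theta-\theta^\star|^2+|\alpha||\beta|^3\big).
$$
The rank assumption gives $u\asymp|\theta-\theta^\star|+|\alpha||\beta|$. The points with $\theta=\theta^\star$ and $|\alpha|=|\beta|$ show that $w^\star$ is singular.

Take $\Sigma=\{w^\star\}$ and $\mathcal M=\{\theta=\theta^\star\}$, which satisfies (D1). Choose $v=(\theta-\theta^\star,\alpha,0)$ if $|\alpha|\le|\beta|$, and $v=(\theta-\theta^\star,0,\beta)$ otherwise. In both cases $Dr\,v=r+o(u)$ and $d|v|\lesssim|\theta-\theta^\star|+|\alpha||\beta|$, which gives (13). Finally, $\partial_\alpha r$ and $\partial_\beta r$ vanish on $W=\{\alpha=0,\ \beta=0\}$, so this subspace is a core. ∎

**Proof of Corollary 6.** The first claim follows from Theorem 4(a), since every neighborhood of $w^\star$ has positive initial probability.

Now assume $\Lambda(2-2/k)>0$. The set $Z$ is a single compact orbit of linear isometries that preserve every residual: sign changes for diagonal networks, and right multiplication by orthogonal matrices for matrix sensing. Hence $\Lambda$ and Assumption 1 are the same at all global minima. We can therefore cover $Z$ by finitely many open neighborhoods given by Theorem 4(c).

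Let $\overline W$ be $\{w_{I^c}=0\}$ or $\{\operatorname{rank}U\le\operatorname{rank}\Theta\}$, respectively. This algebraic set agrees with the core near every global minimum. Any finite composition $F$ of updates is polynomial, so $F^{-1}(\overline W)$ is algebraic.

This preimage is not the whole space. Indeed, Lemma A.2 gives $s^+\ge s/2$ near $w^\star$, so $F(w)\notin\overline W$ for every $w\notin\overline W$ sufficiently close to $w^\star$. Thus $F^{-1}(\overline W)$ has measure zero, and almost surely no iterate lies in $\overline W$.

A trajectory that converges to a global minimum stays in one of the covering neighborhoods from some time onward. For each time and each neighborhood, this has probability zero by Theorem 4(c) and the Markov property. ∎

## Appendix C: Proofs for Section 4

**Proof of Theorem 8.** Near the origin, $u\asymp|y|+|x|^k$. So the origin is singular, and (D1) holds with $\Sigma=\{0\}$ and $\mathcal M=\{y=0\}$. The vector $v=(x/k,y)$ satisfies (13), which gives (D2).

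The two updates are
$$
G_1(x,y)=\big(x+kx^{k-1}(y-x^k),\ x^k\big),
$$
$$
G_2(x,y)=\big(x+(1+M)(1-x)y^2,\ (1-(1+M)(1-x)^2)\,y\big).
$$
Their linearizations on $Y$ are $0$ and $-M$, so $\Lambda(p)=\log(M^p/2)$.

Assume $M^{p_k}>2$. Choose $\mu\in(1,M)$ such that $\zeta=\log2/\log\mu<p_k$. For small $\delta$, the following hold whenever $0<x<\delta$ and $|y|<\delta$.

- The update $G_2$ multiplies $|y|$ by a factor in $[\mu,M]$ and increases $x$ by at least $y^2$.
- The update $G_1$ multiplies $x$ by a factor in $[1/2,2]$, and $|\log(x^+/x)|\le2kx^{k-2}(|y|+x^k)$.

In particular, $x$ stays positive until the trajectory leaves $\mathcal U=(-\delta,\delta)^2$.

Observe the process immediately after each use of $G_1$. Define $V=\log(2\delta/x)\ge\log2$ if the trajectory has not yet left $\mathcal U$, and $V=0$ otherwise. At an observation before exit,
$$
2^{-k}x^k\le y\le2^kx^k .
$$
Let $N$ be the number of uses of $G_2$ before the next use of $G_1$, so that $\mathbb P(N\ge j)=2^{-j}$. Let $\tilde x$ be the first coordinate after these $N$ steps, and let $V'$ be the next observed value of $V$.

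If the trajectory exits by the next observation, or if $\tilde x\ge4x$, then $V'-V\le-\log2$. One of these two events must occur when $(\mu^{N-1}2^{-k}x^k)^2\ge3x$, and this inequality has probability at least $c\,x^{\zeta(k-1/2)}$. In the remaining case, $x\le\tilde x<4x$, and the bounds above give $V'-V\le CM^Nx^{2k-2}$.

Since $M<2$, we have $\mathbb EM^N<\infty$. Conditionally on the current observation, it follows that
$$
\mathbb E[V'-V]\le-c'x^{\zeta(k-1/2)}+C'x^{2k-2},
$$
with constants independent of $\delta$. Because $\zeta(k-1/2)<2k-2$, the right side is at most $-x^{2k-2}$ when $\delta$ is small.

Condition on the first observation, which occurs almost surely. From then on, the observed values of $V$ form a nonnegative supermartingale, so they converge to a finite limit. The sum of $x^{2k-2}$ over observations before exit is also finite almost surely. If the trajectory never left $\mathcal U$, the observed values of $x$ would tend to zero, and $V$ would tend to infinity. Hence it leaves $\mathcal U$ almost surely. ∎

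**Proof of Theorem 9.** Choose $p\in(p_k,2)$ with $\Lambda(p)<0$, which is possible by upper semicontinuity. Set $b=(k-1/2)p$. Then $2k-2<b<2k-1$ and $a=kp-b=p/2$. Thus (3) holds, and Proposition A.4 applies. ∎
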